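# A short proof of the strong weak convergence of the quasi-EA, with a correction to the myopic rate

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the convergence theorem of Peluchetti, Roberts and Casella for the Quasi-EA, the Exact Algorithm for diffusions run without rejections. Under their hypotheses on the drift, we show that the scheme with step $\Delta$ is within $\mathcal O(\Delta^{1/2})$ of the diffusion in total variation on path space, and that the myopic coupling fails with probability tending to zero. This probability is also $\mathcal O(\Delta^{1/2})$ if the second derivative of the drift grows at most exponentially. The original proof uses that condition although its statement omits it. A counterexample shows that, without it, the myopic coupling can converge arbitrarily slowly.

**Keywords** Exact Algorithm · Biased Brownian Motion · Myopic coupling · Total variation

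**Mathematics Subject Classification** 65C05 · 65C30 · 60J60

## 1 Introduction

This paper revisits the main theorem of Peluchetti, Roberts and Casella [9, Theorem 2], which concerns the Exact Algorithm (EA) of [3, 4] with its rejection step removed. The proof given here rests on one observation: whatever the step size, the law of the scheme is bounded above by a single finite measure.

As in [9], the target is the non-explosive diffusion

$$\mathrm dX_t=\alpha(X_t)\,\mathrm dt+\mathrm dB_t,\qquad 0\le t\le T,\qquad X_0=x.$$

Write $\mathbb Q^y_t$ and $\mathbb W^y_t$ for the laws on $C[0,t]$ of this diffusion and of Brownian motion, both started at $y$. We keep the standing hypotheses of [9]:

- $\alpha$ is continuously differentiable on $\mathbb R$;
- Girsanov's formula gives $\mathrm d\mathbb Q^y_T/\mathrm d\mathbb W^y_T$ for every $y$;
- $\mu:=\inf(\alpha^2+\alpha')/2$ is finite.

Put $A(u):=\int_0^u\alpha(r)\,\mathrm dr$ and $\phi:=(\alpha^2+\alpha')/2-\mu\ge0$. By Itô's formula, for $t\le T$,

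$$\frac{\mathrm d\mathbb Q^y_t}{\mathrm d\mathbb W^y_t}(\omega)=\exp\Big\{A(\omega_t)-A(y)-\mu t-\int_0^t\phi(\omega_s)\,\mathrm ds\Big\}.\tag{1}$$

Biased Brownian Motion has the law $\mathbb Z^y_t$ whose density with respect to $\mathbb W^y_t$ is proportional to $\mathrm e^{A(\omega_t)}$. EA proposes from this law and accepts with probability $\exp\{-\int_0^t\phi(\omega_s)\,\mathrm ds\}$. The Quasi-EA joins together $n$ proposals of length $\Delta=T/n$ and accepts them all.

Theorem 2 of [9] assumes that $\alpha$ is twice continuously differentiable and satisfies one of two sets of growth conditions, recalled in Sect. 3. It asserts the existence of a "(myopic) coupling" of the scheme and the diffusion that fails with probability $\mathcal O(\Delta^{1/2-\varepsilon})$, and convergence in total variation at that rate.

Under the same hypotheses we prove the total variation rate, the existence of a coupling with that rate, and the convergence of the myopic coupling. The $\varepsilon$ is removed from the rates. The statement can also be read as claiming the rate for the myopic coupling itself. **Under the published hypotheses alone, that claim is false.** We prove it, again without $\varepsilon$, under a growth bound on $\alpha''$ that the original argument uses implicitly.

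Section 2 describes the scheme and the coupling. Section 3 contains the convergence theorem and then the counterexample, which the theorem does not depend on. Section 4 concludes.

The only earlier proof we know is that of [9]. It conditions on small oscillations of the path to obtain a one-step estimate, and then sums this estimate using a separate moment argument for each set of hypotheses. We keep its coupling, but replace the localisation and both moment arguments by two short lemmas.

The remaining ingredients are known. The one-step likelihood ratio is that of [3, 4]. Bounding a discretisation error by path-space relative entropy and Pinsker's inequality is a standard method; see [6]. Agarwal et al. [1] use the function $\phi$ in an entropy comparison between a Langevin diffusion and a Schrödinger bridge, and Chen et al. [5] give divergence bounds for path-space rejection samplers. The smallest failure probability of a step-by-step coupling is studied as the adapted total variation in [2, 7].

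## 2 The quasi-EA and the myopic coupling

We abbreviate $\mathbb Q=\mathbb Q^x_T$ and $\mathbb W=\mathbb W^x_T$. For $0\le i<n$, the $i$th *piece* of a path is its restriction to $[i\Delta,(i+1)\Delta]$, shifted to $[0,\Delta]$.

The Quasi-EA is the process $Y$, started at $x$, whose $i$th piece has law $\mathbb Z_\Delta^{Y_{i\Delta}}$ given the past. Its law is denoted by $\mathbb Y^n$. We write $\mathbb E$ for expectation under $\mathbb Y^n$, and $\mathbb E_i$ for the conditional expectation given the path up to time $i\Delta$.

For a piece $w$ starting at $y$, let

$$I(w):=\int_0^\Delta\phi(w_s)\,\mathrm ds,\qquad a(y):=\mathbb E_{\mathbb Z^y_\Delta}\big[\mathrm e^{-I}\big]\in(0,1],\qquad \ell(w):=I(w)+\log a(y).$$

Thus $a(y)$ is the acceptance probability of EA, and (1) gives $\mathrm d\mathbb Q^y_\Delta/\mathrm d\mathbb Z^y_\Delta=\mathrm e^{-\ell}$. Let $I_i$ and $\ell_i$ be the values of $I$ and $\ell$ on the $i$th piece. Multiplying the one-step densities, we obtain

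$$\frac{\mathrm d\mathbb Y^n}{\mathrm d\mathbb Q}=\exp\sum_{i=0}^{n-1}\ell_i,\qquad \ell_i=I_i+\log\mathbb E_i\,\mathrm e^{-I_i}.\tag{2}$$

Call a coupling $(\hat X,\hat Y)$ of $\mathbb Q$ and $\mathbb Y^n$ *sequential* if, given the joint past at each time $i\Delta$, the next pieces have laws $\mathbb Q_\Delta^{\hat X_{i\Delta}}$ and $\mathbb Z_\Delta^{\hat Y_{i\Delta}}$. Call it *myopic* if, in addition, these pieces are maximally coupled as long as the two paths have agreed. The coupling constructed in [9] is myopic in this sense.

Here is an explicit version. If $\hat X_{i\Delta}\ne\hat Y_{i\Delta}$, draw the next pieces independently. If both equal $y$, draw $w\sim\mathbb Z^y_\Delta$ for $\hat Y$, and give $\hat X$ the same piece with probability $\mathrm e^{-\ell(w)^+}$. Otherwise draw the piece of $\hat X$ from the law proportional to $(\mathrm e^{-\ell}-1)^+\,\mathbb Z^y_\Delta$. Since $\mathrm e^{-\ell^+}+(\mathrm e^{-\ell}-1)^+=\mathrm e^{-\ell}$, that piece has law $\mathbb Q^y_\Delta$.

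In any sequential coupling, the sub-probability law of a shared piece starting at $y$ is at most $\mathbb Z^y_\Delta\wedge\mathbb Q^y_\Delta=\mathrm e^{-\ell^+}\mathbb Z^y_\Delta$, with equality in the myopic case. Iterating over the pieces, a myopic coupling has failure probability

$$p_n:=\hat{\mathbb P}[\hat X\ne\hat Y]=\mathbb E\Big[1-\exp\Big\{-\sum_{i=0}^{n-1}\ell_i^+\Big\}\Big],\tag{3}$$

and no sequential coupling fails with smaller probability.

## 3 A convergence result and a counterexample

We use the following conditions, in which $c\ge0$ and $k\in(0,1)$ are constants and $u$ ranges over $\mathbb R$.

- $(E)$ $\ \alpha(u)\operatorname{sgn}(u)\le c+k|u|/T$.
- $(S)$ $\ |\alpha(u)|+|\alpha'(u)|\le c\,\mathrm e^{c|u|}$.
- $(L)$ $\ \alpha$ is twice continuously differentiable and $|\alpha''(u)|\le c\,\mathrm e^{c|u|}$.

Theorem 2 of [9] has two cases. In the first, $|\alpha(u)|\le c+k|u|/T$ and $|\alpha'(u)|\le c(1+u^2)$; these are its conditions $(E2)$ and $(S2)$. In the second, a one-sided bound $(E1)$, which implies $(E)$, is combined with exponential bounds $(S3)$ on $\alpha$ and $\alpha'$. Both cases imply $(E)$ and $(S)$, after enlarging $c$.

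Condition $(E)$ gives

$$A(u)\le c|u|+\frac{ku^2}{2T},\tag{4}$$

so $\mathbb Z^y_t$ is well defined for $t\le T$.

**Lemma 1** *Assume $(E)$. For every $n$,*

$$\frac{\mathrm d\mathbb Y^n}{\mathrm d\mathbb W}\le D:=\exp\{A(\omega_T)-A(x)-\mu T\},$$

*and $D\in L^p(\mathbb W)$ for $1<p<1/k$.*

*Proof* Multiply (1) by (2). The integrals of $\phi$ cancel, leaving

$$\frac{\mathrm d\mathbb Y^n}{\mathrm d\mathbb W}=D\prod_{i=0}^{n-1}a(\omega_{i\Delta})\le D.\tag{5}$$

Integrability follows from (4), because $\omega_T\sim N(x,T)$ under $\mathbb W$. □

**Lemma 2** *If $\mathbb EI_i^2<\infty$, then*

$$I_i-\mathbb E_iI_i\ \le\ \ell_i\ \le\ I_i-\mathbb E_iI_i+\tfrac12\mathbb E_iI_i^2.$$

*Proof* The lower bound is Jensen's inequality. For the upper bound, use $\log z\le z-1$ and then $\mathrm e^{-t}-1\le-t+t^2/2$ for $t\ge0$. □

Let $\|\mathbb M-\mathbb N\|:=\sup_F|\mathbb M(F)-\mathbb N(F)|$. We use two textbook facts about probability measures on a Polish space. Some coupling of $\mathbb M$ and $\mathbb N$ fails with probability exactly $\|\mathbb M-\mathbb N\|$ [10]. Pinsker's inequality [11, Lemma 2.5] states that, if $\mathbb M\ll\mathbb N$,

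$$\|\mathbb M-\mathbb N\|^2\le\tfrac12\,\mathbb E_{\mathbb M}\Big[\log\frac{\mathrm d\mathbb M}{\mathrm d\mathbb N}\Big].$$

**Theorem 1** (Convergence) *Assume the standing hypotheses, $(E)$ and $(S)$. As $n\to\infty$:*

*(a) $\|\mathbb Y^n-\mathbb Q\|=\mathcal O(\Delta^{1/2})$, and there is a coupling with $\hat{\mathbb P}[\hat X\neq\hat Y]=\mathcal O(\Delta^{1/2})$;*

*(b) the failure probability $p_n$ of the myopic coupling tends to $0$;*

*(c) if $(L)$ also holds, then $p_n=\mathcal O(\Delta^{1/2})$.*

*Proof* By $(S)$, choose $C$ such that $\phi(u)\le C\mathrm e^{C|u|}$. Under $(L)$, choose it so that $|\phi'|=|\alpha\alpha'+\alpha''/2|$ obeys the same bound. Put

$$G:=C\exp\Big\{C\max_{s\le T}|\omega_s|\Big\}.$$

The Brownian maximum has Gaussian tails, so $G$ has all moments under $\mathbb W$. By Lemma 1 and Hölder's inequality, $K:=T\,\mathbb E_{\mathbb W}[DG^2]$ is finite. Since $0\le I_i\le\Delta G$,

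$$\sum_i\mathbb EI_i^2\le K\Delta.\tag{6}$$

(a) By Pinsker's inequality, (2), Lemma 2 and (6),

$$\|\mathbb Y^n-\mathbb Q\|^2\le\tfrac12\sum_i\mathbb E\ell_i\le\tfrac14K\Delta.$$

A maximal coupling gives the second assertion.

(b) The variable $z_i:=\Delta\,\phi(\omega_{i\Delta})$ is known at time $i\Delta$, so

$$\mathbb E(I_i-\mathbb E_iI_i)^+=\tfrac12\mathbb E|I_i-\mathbb E_iI_i|\le\mathbb E|I_i-z_i|.$$

Write $[s]:=\Delta\lfloor s/\Delta\rfloor$. From (3), Lemma 2, (6) and Lemma 1,

$$p_n\le\sum_i\mathbb E\ell_i^+\le\tfrac12K\Delta+\int_0^T\mathbb E_{\mathbb W}\Big[D\,\big|\phi(\omega_s)-\phi(\omega_{[s]})\big|\Big]\mathrm ds.\tag{7}$$

The quantity inside the expectation tends to $0$ by continuity, and is at most $2DG\in L^1(\mathbb W)$. Dominated convergence gives $p_n\to0$.

(c) Now $|\phi(\omega_s)-\phi(\omega_{[s]})|\le G\,|\omega_s-\omega_{[s]}|$. Take $p$ as in Lemma 1 and let $q$ be its conjugate. With norms taken under $\mathbb W$, the expectation in (7) is at most

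$$\|D\|_p\,\|G\|_{2q}\,\|\omega_s-\omega_{[s]}\|_{2q}=\mathcal O(\Delta^{1/2}),$$

uniformly in $s$. □

*Remark 1* The coupling in (a) can be chosen to maximise the probability of agreement up to every grid time at once. Völlering [12, Theorem 1.2] shows that any two discrete-time processes in a Polish space have a coupling in which, for each $i$, the probability of a disagreement by step $i$ equals the total variation distance between their laws up to step $i$. Apply this to the sequences of pieces; see also [8]. Such a coupling has the rate $\Delta^{1/2}$ without $(L)$, but it need not be sequential.

*Remark 2* The proof of Theorem 2 in [9] uses a supremum $k_y$ of difference quotients of $\phi$ at $y$, and asserts that it grows at most linearly or exponentially, according to the case. However,

$$k_y\ge|\phi'(y)|=|\alpha(y)\alpha'(y)+\alpha''(y)/2|,$$

and the hypotheses place no bound on $\alpha''$. Given those hypotheses, either of the asserted bounds implies $(L)$. Part (c) therefore covers every drift for which that step is valid.

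The next result shows that the omission affects the statement as well as its proof.

**Theorem 2** (No myopic rate without $(L)$) *Let $T=1$ and $x=0$, and let $r_n>0$ tend to $0$. There is a smooth drift $\alpha$, with $\alpha$ and $\alpha'$ bounded, for which $\limsup_n p_n/r_n=\infty$.*

Such a drift satisfies all the hypotheses of [9, Theorem 2], in its first case. Taking $r_n=1/\log(n+1)$, we see that no sequential coupling for the resulting drift fails with probability $\mathcal O(\Delta^\gamma)$ for any $\gamma>0$.

*Proof* Choose increasing integers $\lambda_j\ge2^j$ such that $r_{\lambda_j^2}\le\mathrm e^{-j^3}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-2,2]$ and supported in $(-3,3)$. Set

$$\alpha(u):=\sum_{j\ge1}\lambda_j^{-1}\chi(u-6j)\sin(\lambda_ju).$$

The summands have disjoint supports. Hence $\alpha$ is smooth, $\alpha$ and $\alpha'$ are bounded, $|A|\le6$, and $m:=\sup\phi\in(0,\infty)$. Below, $b_1,b_2,\dots$ are positive constants independent of $n$, $j$ and $y$.

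We first bound $p_n$ below by a sum of variances. Since $\sum_i\ell_i^+\le\sum_iI_i\le m$, formula (3) gives $p_n\ge\mathrm e^{-m}\sum_i\mathbb E\ell_i^+$. By Lemma 2 and $|I_i-\mathbb E_iI_i|\le m\Delta$,

$$\mathbb E_i\ell_i^+\ge\tfrac12\mathbb E_i|I_i-\mathbb E_iI_i|\ge\frac{\mathbb E_i(I_i-\mathbb E_iI_i)^2}{2m\Delta}.$$

The bound on $A$ gives $\mathbb Z^y_\Delta\ge\mathrm e^{-12}\,\mathbb W^y_\Delta$. A variance is the minimum over $z$ of the mean of $(I-z)^2$, so Brownian scaling yields

$$\operatorname{Var}_{\mathbb Z^y_\Delta}(I)\ge\mathrm e^{-12}\Delta^2V_n(y),\qquad V_n(y):=\operatorname{Var}\int_0^1\phi\big(y+\Delta^{1/2}B_t\big)\,\mathrm dt,$$

where $B$ is a standard Brownian motion. Also $\mathbb Y^n\ge b_1\mathbb W$, by (5) and $a\ge\mathrm e^{-m\Delta}$. Together these give

$$p_n\ge b_2\,\Delta\sum_{i=0}^{n-1}\mathbb E_{\mathbb W}V_n(\omega_{i\Delta}).\tag{8}$$

Now take $n=\lambda_j^2$ and $|y-6j|\le1$. On the event $\max_{t\le1}|B_t|\le\lambda_j$, whose probability tends to $1$, we have for all $t\le 1$

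$$\Big|\phi(y+B_t/\lambda_j)+\mu-\tfrac12\cos(\lambda_jy+B_t)\Big|\le\tfrac12\lambda_j^{-2}.$$

Off this event the left side remains uniformly bounded. Therefore, uniformly in such $y$ as $j\to\infty$,

$$V_n(y)=\tfrac14v(\lambda_jy)+o(1),\qquad v(\theta):=\operatorname{Var}\int_0^1\cos(\theta+B_t)\,\mathrm dt.$$

The function $v$ is continuous and periodic. It is strictly positive, because the integral is a continuous, non-constant functional on the paths starting at $0$, and Wiener measure has full support there. Hence $V_n\ge b_3$ on $[6j-1,6j+1]$ for all large $j$.

Finally, for $t\in[1/2,1]$ the $N(0,t)$ density is at least $(2\pi)^{-1/2}\mathrm e^{-49j^2}$ on this interval. At least $n/3$ of the times $i\Delta$ in (8) lie in $[1/2,1]$. Thus $p_n\ge b_4\mathrm e^{-49j^2}$ for large $j$, and

$$p_n/r_n\ge b_4\,\mathrm e^{j^3-49j^2}\to\infty.\qquad\square$$

## 4 Conclusion

The convergence of the Quasi-EA follows from the nonnegativity of $\phi$, used twice. It makes the acceptance probabilities at most one, which gives the dominating measure of Lemma 1. It also gives the quadratic bound on the log-likelihood ratio in Lemma 2.

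The two notions of convergence behave differently because total variation depends on $\sum_i\ell_i$, in which the centred terms cancel on average, while the myopic coupling depends on $\sum_i\ell_i^+$, in which they accumulate. Under $(E)$ and $(S)$ the first has rate $\Delta^{1/2}$. The second converges under the same conditions, possibly arbitrarily slowly, and has rate $\Delta^{1/2}$ once $(L)$ is added.
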